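# Optimal Approximation by One-Bit Neural Networks: Attaining the Metric Entropy with Constant One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-precision weights reduce the memory of a neural network, in the extreme case to one bit per parameter. A network with $N$ one-bit parameters represents at most $2^N$ functions, so its worst-case error on a function class is at least the entropy number $\varepsilon_N$ of that class. For smooth functions of several variables, known one-bit constructions miss this bound by polynomial or logarithmic factors. We show that the bound is attained, including its leading constant. Consider the fully connected ReLU network of width $w$ and depth $L$ in which every weight and bias equals $\pm1/2$. On the Hölder ball of any smoothness in any dimension, its error is at most $(1+\delta)\varepsilon_N$ whenever $w\ge C$ and $L\ge C\log w$, where $C$ depends on $\delta$ and on the ball. Both conditions are necessary up to the value of $C$. We first show that almost every parameter of such a network can serve as a readable memory cell. We then use error feedback across scales to build an asymptotically optimal code that can be decoded locally. The result extends to ternary and fixed-point weights. The construction also shows that the VC dimension of one-bit networks is $(1-o(1))N$.

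## I. Introduction

Neural networks are often stored and run with quantized parameters. Binary networks [1], [2] are the most economical case, since each weight is a sign. A basic question is how much expressive power this restriction costs.

Counting gives a lower bound. To approximate every function of a class to uniform error $\varepsilon$, any representation needs at least $H_\varepsilon$ bits, where $H_\varepsilon$ is the metric entropy of the class. For functions of smoothness $s$ on $[0,1]^d$, we have $H_\varepsilon\asymp\varepsilon^{-d/s}$ [3]. This bound allows an arbitrary decoder. A one-bit network is much more constrained, because its signs must hold both the description of the function and the circuit that decodes it.

Existing upper bounds leave a gap. Güntürk and Li [4] use $O(\varepsilon^{-2d/s}\log(1/\varepsilon))$ one-bit parameters, and Ding et al. [5] exceed the entropy by logarithmic factors. For Lipschitz functions of one variable, Ou et al. [6] reach the entropy up to a constant factor with fixed-point weights. All of these constructions use absent connections or zero weights.

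In this paper, we close the gap for every $d$ and $s$, using the plain fully connected architecture with no zero weights and no scale factors. Our contributions are as follows.

(1) We show that a dense one-bit network can store one readable bit in all but a vanishing fraction of its parameters (Theorem 1). The difficulty is that every memory neuron is connected to every control neuron in the adjacent layers.

(2) We give a locally decodable code for the Hölder ball whose length is asymptotically optimal (Theorem 2). Error feedback makes the cost of its polynomial part negligible.

(3) We prove that $(1+o(1))H_\varepsilon$ one-bit parameters are necessary and sufficient for error $\varepsilon$ (Theorem 3 and Corollary 1). Any network shape with $w\to\infty$ and $L/\log w\to\infty$ works, and larger alphabets are also used at full capacity.

(4) We determine the VC dimension of these networks asymptotically, and show that neither condition on the shape can be dropped.

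## II. Related Work

### A. Approximation by Quantized Networks

The closest work is that of Güntürk and Li [4]. They apply noise-shaping quantization to Bernstein polynomials and implement the result by ReLU networks whose nonzero parameters are $\pm1/2$. Their guarantee holds away from the boundary of the cube. Ding et al. [5] assemble high-precision weights from low-precision ones, at a logarithmic overhead. Ou et al. [6] obtain the optimal order in the number of bits for $d=s=1$, and show that precision can be traded for depth.

Another line of work lets the precision grow with the accuracy. It gives optimal exponents for many function classes [7]–[9], and bit-complexity bounds for networks with few neurons [10]. In contrast, our alphabet is fixed and we determine the leading constant.

### B. Storage in Circuits and Networks

Lupanov's principle of local coding [11] builds asymptotically optimal Boolean circuits from a large table and a small decoder. We follow this plan. Gashkov [12] studied the related problem of approximating Lipschitz functions by circuits over continuous bases. In those models the wiring depends on the target and carries the information. Here the wiring is complete and fixed. For a single perceptron with binary weights, Krauth and Mézard [13] predicted a capacity of about $0.83$ random labels per weight.

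From ReLU approximation theory we borrow folding [14], approximate multiplication [15], and the splitting of a grid into separated subgrids [16].

### C. Entropy Coding and Error Feedback

Predicting one local polynomial from another and encoding the correction goes back to Kolmogorov and Tikhomirov [3]. Multiscale codes of optimal order appear in [17], and related encodings are used for networks with real weights in [16], [18]. Error feedback adds the previous quantization residual to the next quantity before quantizing it. It is standard in noise shaping [4] and in gradient compression [19]. We apply it along a dyadic tree, only to the polynomial part of the function, and code the remainder with a near-optimal covering of the class itself.

## III. One-Bit Approximation Framework

Let $I=[0,1]^d$ and $\sigma(t)=\max(t,0)$. Logarithms are in base two, and $\|\cdot\|$ is the maximum norm on vectors. We introduce three objects in turn: the networks, the programs they can run, and the code those programs decode.

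### A. Quantized Networks

Fix a finite alphabet with $\{\pm\frac12\}\subseteq\mathcal A\subseteq[-1,1]$. The one-bit case is $\mathcal A=\{\pm\frac12\}$.

**Definition 1** (Quantized Network). $\mathcal N(w,L)$ is the set of functions
$$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1:I\to\mathbb R,$$
where the $A_t$ are affine, every hidden layer has $w$ neurons, and every matrix entry and bias lies in $\mathcal A$. The number of parameters is
$$N=(d+1)w+(L-2)w(w+1)+(w+1).$$

### B. Table Programs

**Definition 2** (Table Program). A table program with page side $W\ge2$ acts on a vector $\xi$ of $v\ge d$ nonnegative real registers. Initially $\xi=(x,0,\dots,0)$ with $x\in I$. The program is a fixed sequence of instructions of two kinds.

- A *step* is an update $\xi\leftarrow\sigma(B\xi+\beta)$, where the entries of $B$ and $\beta$ lie in $\{0,\pm\frac12,\pm1\}$.
- A *read* has its own table in $\mathcal A^{K\times W\times W}$, which we say has $K$ pages. Its address consists of one register holding $\ell\in\{1,\dots,K\}$, and registers holding the binary digits of $i_0,i_1\in\{0,\dots,W-1\}$ and the complements of these digits. It writes $1+\alpha$ to a target register, where $\alpha$ is the entry at $(\ell,i_0,i_1)$.

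If the address is not of this form, the read writes an unspecified nonnegative number. In either case it changes no other register. One register is designated as the output.

### C. Block Code with Error Feedback

Let $k=\lceil s\rceil-1$, and let $T_xf$ be the Taylor polynomial of $f$ of degree $k$ at $x$. We identify a polynomial with its vector of coefficients. For an even integer $n\ge2$ and an integer $p\ge1$, put
$$J=\lceil\log n\rceil,\qquad h_j=2^{J-j}/n,\qquad \Delta_j=2^{-p-\lceil js\rceil}.$$

The *cells* are indexed by $m\in\{0,\dots,n-1\}^d$. The *nodes* of level $j\in\{0,\dots,J\}$ are the vectors $\nu=\lfloor m/2^{J-j}\rfloor$, and nodes of different levels are regarded as distinct. Thus the cells are the nodes of level $J$. A node of level $j\ge1$ has the form $\nu=2\nu'+b$, where $\nu'$ is its parent and $b\in\{0,1\}^d$. Define
$$\tau_\nu(u)=(T_{h_j\nu}f)(h_j\nu+h_ju),\qquad (S_bP)(u)=P\Big(\frac{u+b}{2}\Big).$$
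The map $S_b$ rewrites a polynomial of the parent in the coordinates of the child. At the root, all terms indexed by $\nu'$ are zero.

> **Algorithm 1: Block code with error feedback**
>
> **Input:** $f$, $n$, $p$, and a dictionary $\Phi:\mathcal A^q\times\mathbb R^d\to\mathbb R$.
>
> For $j=0,\dots,J$ and each node $\nu$ of level $j$:
> 1. Compute the increment $\omega_\nu=\tau_\nu-S_b\tau_{\nu'}$.
> 2. Round to the nearest integer vector: $z_\nu=\operatorname{round}\big((\omega_\nu+S_be_{\nu'})/\Delta_j\big)$.
> 3. Update the residual: $e_\nu=\omega_\nu+S_be_{\nu'}-\Delta_jz_\nu$.
> 4. Update the decoded polynomial: $P_\nu=S_bP_{\nu'}+\Delta_jz_\nu$.
>
> For each cell $m$:
>
> 5. Form the remainder $r_m(u)=n^s\big(f((m+u)/n)-\tau_m(u)\big)$.
> 6. Choose $c_m\in\mathcal A^q$ minimizing $\sup_{u\in I}|r_m(u)-\Phi(c_m,u)|$.
>
> **Output:** all $z_\nu$ and all $c_m$.

## IV. Approximation Analysis

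### A. Assumptions and Definitions

Write $\|\nabla^jf(x)\|$ for the operator norm of the $j$-th derivative as a multilinear form on $(\mathbb R^d,\|\cdot\|)$.

**Assumption 1** (Smoothness). Let $s>0$. The target lies in the Hölder ball $F$ of all $f\in C^k(I)$ such that, for all $x,y\in I$,
$$\|\nabla^jf(x)\|\le1\quad(0\le j\le k),\qquad \|\nabla^kf(x)-\nabla^kf(y)\|\le\|x-y\|^{s-k}.$$

**Definition 3** (Network Error and Entropy). Let
$$E(w,L)=\sup_{f\in F}\ \min_{g\in\mathcal N(w,L)}\|f-g\|_\infty,\qquad
\rho(M)=\inf_{\substack{G\subset C(I)\\|G|\le M}}\ \sup_{f\in F}\ \min_{g\in G}\|f-g\|_\infty .$$
Put $\varepsilon_N=\rho(|\mathcal A|^N)$. Let $H_\varepsilon$ be the logarithm of the least number of sup-norm balls of radius $\varepsilon$ that cover $F$.

Thus $\varepsilon_N$ is the best error of any scheme that stores $N$ symbols. Discontinuous approximants do not help: any of them can be replaced by the mean of the upper and lower envelopes of the functions it serves, which is continuous. In particular, $E(w,L)\ge\varepsilon_N$.

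Constants $c_0,C_0,C_1,\dots$ depend only on $d$, $s$ and $\mathcal A$. We use the theorem of Kolmogorov and Tikhomirov [3] in the form
$$c_0\,q^{-s/d}\le\varepsilon_q\le C_0\,q^{-s/d}\qquad(q\ge1).\tag{1}$$

### B. Analysis of Table Programs

We first show that one page of a table costs one layer. The proof is in Appendix A.

**Theorem 1** (Storage at Full Density). Consider a table program with $v$ registers, page side $W$, $D\ge1$ steps, $Q$ reads, and $K_{\rm tot}$ pages in total. Suppose that
$$w\ge W+16v+136,\qquad L\ge K_{\rm tot}+2D+4Q+6 .$$
Then there is $g\in\mathcal N(w,L)$ such that, for every $x\in I$, the number $g(x)+2$ is the output of the program for some choice of the unspecified values.

**Remark 1.** A page has $W^2$ entries and a layer has $w(w+1)$ parameters. If $v=o(w)$ and $D+Q=o(L)$, then all but a vanishing fraction of the parameters can be table entries.

### C. Analysis of the Block Code

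The proofs for this subsection are in Appendix B.

**Lemma 1** (Bounded Residual). Under Assumption 1, every node $\nu$ of level $j$ satisfies
$$P_\nu+e_\nu=\tau_\nu,\qquad\|e_\nu\|\le\Delta_j/2,\qquad\|z_\nu\|\le C_12^p .$$

**Theorem 2** (Accuracy of the Code). Let $\delta\in(0,1)$ and $q\ge1$. There exist a ReLU network $\Phi$ with dyadic rational parameters, an integer $1\le p\le C_2\log(2q/\delta)$, and a power of two $\theta\le1/4$ with the following property. For every $f\in F$, every even $n$, every cell $m$, and every $x\in I$ with $u=nx-m\in[-\theta,1+\theta]^d$,
$$\big|f(x)-P_m(u)-n^{-s}\Phi(c_m,u)\big|\le(1+3\delta)\,\varepsilon_q\,n^{-s}.\tag{2}$$

**The role of error feedback.** Rounding the Taylor polynomial of each cell separately would cost order $\log n$ bits per cell. Rounding the increments $\omega_\nu$ without feedback would leave the errors of the coarse levels uncorrected. With feedback, only the last residual survives. Each node then costs $O(\log(2q/\delta))$ bits, whatever $n$ is. For large $q$, this is negligible beside the $q$ symbols of $c_m$.

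### D. Analysis of Quantized Networks

We now combine the two parts. The proofs are in Appendix C.

**Theorem 3** (Optimality of Quantized Networks). For every $\delta>0$ there is $C=C(\delta,d,s,\mathcal A)$ such that, whenever $w\ge C$ and $L\ge C\log w$,
$$\varepsilon_N\le E(w,L)\le(1+\delta)\,\varepsilon_N .$$

**Corollary 1** (Sharp Asymptotics). The limit $\kappa=\lim_{M\to\infty}(\log M)^{s/d}\rho(M)$ exists and lies in $(0,\infty)$. If $w\to\infty$ and $L/\log w\to\infty$, then
$$E(w,L)=(\kappa+o(1))\,\big(N\log|\mathcal A|\big)^{-s/d}.$$
As $\varepsilon\to0$, the least number of parameters for which $E(w,L)\le\varepsilon$ is $(1+o(1))H_\varepsilon/\log|\mathcal A|$.

**Remark 2.** For $d=s=1$, we have $H_\varepsilon\sim1/\varepsilon$ [3], so one-bit networks have error $(1+o(1))/N$. In general the proof does not need the value of $\kappa$. Taking $\delta=1$ in Theorem 3 shows that the optimal order $N^{-s/d}$ is reached at constant width, and also at depth $O(\log N)$.

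**Corollary 2** (Capacity). Let $\mathcal A=\{\pm\frac12\}$ and $\delta\in(0,1)$. There is $C=C(\delta,d)$ such that, for $w\ge C$ and $L\ge C\log w$, the VC dimension of $\{\operatorname{sign}g:g\in\mathcal N(w,L)\}$ lies between $(1-\delta)N$ and $N$.

**Proposition 1** (Necessity of the Shape Conditions).

(i) If $\mathcal A\subset2^{-b_0}\mathbb Z$ for an integer $b_0\ge1$, then $E(w,L)\ge2^{-b_0L-1}$. Hence $E(w,L)=O(\varepsilon_N)$ forces $L\ge\frac{s}{b_0d}\log w-O(1)$.

(ii) For every fixed $w\ge2$, we have $\liminf_{L\to\infty}E(w,L)/\varepsilon_N>1$.

**Comparison with earlier bounds.** Table I lists the cost of error $\varepsilon$. Theorem 3 removes the polynomial loss of [4], the logarithmic loss of [5], and the constant-factor loss of [6]. It holds on the whole cube. Since $\varepsilon_N$ bounds every scheme that stores $N$ symbols, no other fixed architecture or activation function can improve the leading constant.

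**Table I. Cost of uniform error $\varepsilon$ with quantized ReLU networks**

| Work | Parameters | Range | Cost |
|---|---|---|---|
| Güntürk and Li [4] | $\pm\frac12$, sparse graph | interior of the cube | $O(\varepsilon^{-2d/s}\log\frac1\varepsilon)$ parameters |
| Ding et al. [5] | finite alphabet, sparse graph | integer $s$ | $\varepsilon^{-d/s}\operatorname{polylog}\frac1\varepsilon$ parameters |
| Ou et al. [6] | fixed point, including zero | $d=s=1$ | $O(1/\varepsilon)$ bits |
| **This paper** | $\pm\frac12$, fully connected | all $d$ and $s$ | $(1+o(1))H_\varepsilon$ parameters |

## V. Conclusion

Fully connected one-bit ReLU networks are asymptotically optimal codes for smooth functions. On the Hölder ball, their worst-case error equals that of the best representation with the same number of bits, up to a factor $1+o(1)$. The result concerns expressive power only. The constant $C$ in Theorem 3 is not explicit, and we do not claim that gradient-based training finds these networks.

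## Appendix A: Proof of Theorem 1

**Wiring.** All inputs and activations are nonnegative. A neuron whose weights and bias all equal $-\frac12$ therefore outputs $0$. We call such a neuron *off*, and its outgoing weights are irrelevant. Neurons not mentioned below are off.

We add eight auxiliary registers: a half, a unit, a counter, an accumulator, and four flags. In a *standard layer*, each register has eight *signal* neurons with a common value and eight *ground* neurons. There are also eight *sense* neurons and $W$ *memory* neurons. The total is $W+16v+136$.

All ground and sense neurons of a layer have the same value $\chi$. The *content* of a register is its signal value minus $\chi$. The half register always has content $\frac12$.

Eight weights $\pm\frac12$ can sum to any integer in $[-4,4]$. We always put opposite weights on the signal and ground neurons of a register. From its bias and the non-memory neurons, a neuron of the next layer can then receive any quantity of the following form, which we call its *drive*:

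- an integer combination, with coefficients in $[-4,4]$, of $\chi$ and the contents of the registers other than the half;
- plus a constant in $\{-\frac12,0,\frac12,1\}$, formed from the bias $\frac12$ and the half register.

Every signal, ground and sense neuron has weight $+\frac12$ from every memory neuron of the previous layer. Ground and sense neurons have drive $0$. So if a layer has memory activations $\mu_i$, the next layer has ground value $\chi'=\frac12\sum_i\mu_i\ge0$. A register whose signal neurons have drive $\zeta$ receives the content
$$\sigma(\zeta+\chi')-\chi'=\max(\zeta,-\chi').\tag{3}$$
This has two consequences. A nonnegative drive is stored exactly, whatever the memory neurons do. If the memory neurons are off, the new content is $\sigma(\zeta)$.

Between instructions we maintain the following invariant. The memory neurons are off. The counter, accumulator and flags have content $0$. The unit has content $U=2^{D'}$, where $D'$ is the number of steps performed so far. The program registers have contents $U\xi$.

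**Input (3 layers).** Let $\lambda_0=\frac12(1+\sum_ix_i)$ and $\lambda_i=\lambda_0-x_i$. These affine forms have coefficients $\pm\frac12$. Layer 1 contains two copies each of $\sigma(\lambda_0)=\lambda_0$, $\sigma(\lambda_i)$ and $\sigma(-\lambda_i)$. A pair of copies can be given total weight $0$ or $\pm1$. With bias $\frac12$, layer 2 can therefore form the signal values $\frac12$ and
$$\lambda_0-\sigma(\lambda_i)+\sigma(-\lambda_i)+\tfrac12=x_i+\tfrac12 .$$
With its other neurons off, layer 2 is a standard layer with $\chi=0$. Layer 3 subtracts $\frac12$ from the input registers and sets the unit to $1$. The invariant now holds.

**A step (1 layer).** Give the program registers the drives $2B(U\xi)+2\beta U$, and give the unit the drive $2U$. By (3), the new contents are $2U\sigma(B\xi+\beta)$ and $2U$.

**A read ($K+4$ layers).** Number the current layer $-2$ and the new layers $-1,0,\dots,K+2$. The unit and the program registers are copied from layer to layer. By (3), this copying is exact. Let $\mu_{t,i}$ be the activation of memory neuron $i$ in layer $t$, and let $\chi_t$ be the ground value there. The memory neurons are off except in layers $0,\dots,K$.

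For $1\le t\le K$, one of the layers $t-1$ and $t$ is even and the other is odd. We store the table entry $(t,i_0,i_1)$ as the weight joining memory neuron $i_0$ of the even layer and memory neuron $i_1$ of the odd layer.

The counter increases by $U$ in each layer, so its content in layer $t-2$ is $Ut$. For $0\le t\le K$, give the flags $F_1,\dots,F_4$ of layer $t-1$ the drives
$$Uo,\quad U(o-1),\quad Uo',\quad U(o'-1),\qquad\text{where } o=2(\ell-t)-3,\quad o'=2(t-\ell)-1 .$$
Give memory neuron $i$ of layer $t$ the drive
$$U-4U\operatorname{Ham}(i,i_{t\bmod2})-4(F_1-F_2+F_3-F_4).\tag{4}$$
Here $\operatorname{Ham}$ is the Hamming distance between binary expansions. For fixed $i$, the quantity $U\operatorname{Ham}$ is a sum of contents of digit and complement registers. Hence (4) is a legal drive.

Suppose that the address is valid and that the addressed entry is $\alpha$. We claim that only two memory neurons can be nonzero. They are neuron $i_{t\bmod2}$ in layer $t=\ell-1$, with value $U$, and neuron $i_{t\bmod2}$ in layer $t=\ell$, with value $U(1+\alpha)$.

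Assume the claim for all layers before $t$. Each of them has total memory activation at most $2U$, so $\chi_{t-1}\le U$. The integer $o$ is odd. By (3), $F_1-F_2$ equals $U$ if $o\ge1$ and equals $0$ if $o\le-1$. The same holds for $F_3-F_4$ and $o'$. So the last bracket in (4) is $0$ for $t\in\{\ell-1,\ell\}$ and is $U$ otherwise.

It follows that the two selected neurons have drive $U$, and all others have drive at most $-3U$. The input from the preceding memory layer is at most $2U$, so the others output $0$. The selected neuron of layer $\ell-1$ has no memory input, and that of layer $\ell$ has memory input $\alpha U$. Since $1+\alpha\ge0$, the claim follows.

In each layer $t+1$, add $2\chi_t=\sum_i\mu_{t-1,i}$ to the accumulator. In layer $K+2$, give the target register the drive
$$\text{accumulator}+2\chi_{K+1}-U=\sum_{t,i}\mu_{t,i}-U=U(1+\alpha),$$
and give the counter, accumulator and flags the drive $0$. The memory neurons of layer $K+1$ are off, so the invariant is restored.

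If the address is invalid, the copying is still exact by (3). The last layer still resets the auxiliary registers, and the target receives some nonnegative number. Definition 2 allows this.

**Output ($D+3$ layers).** Let $y$ be the output of the program. At this point $U=2^D$. The next layer has a single neuron that is not off, with value $Uy+1$. Each of the following $D$ layers applies $t\mapsto(t+1)/2$ to that neuron. This gives $y+1$, of which the last such layer holds two copies.

The last hidden layer has two neurons of value $y+\frac32$, obtained with weights $(\frac12,\frac12)$ and bias $\frac12$. It also has twelve neurons of value $\frac12$, obtained with weights $(\frac12,-\frac12)$ and bias $\frac12$. The output layer computes
$$2\cdot\tfrac12\big(y+\tfrac32\big)-12\cdot\tfrac12\cdot\tfrac12-\tfrac12=y-2 .$$

We have used $3+D+(K_{\rm tot}+4Q)+(D+3)$ layers. Any remaining layers are inserted before the output stage and copy the registers. ∎

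## Appendix B: Proofs for the Block Code

Let $f\in F$ and $x,y\in I$. Then
$$\|\nabla^j(f-T_xf)(y)\|\le\|y-x\|^{s-j}\qquad(0\le j\le k).\tag{5}$$
For $j=k$ this is Assumption 1. The other cases follow by integrating along the segment from $x$ to $y$, because these derivatives vanish at $x$.

**Proof of Lemma 1.** Adding lines 3 and 4 of Algorithm 1 gives $P_\nu+e_\nu=S_b(P_{\nu'}+e_{\nu'})+\omega_\nu$. By induction, this equals $\tau_\nu$. Rounding gives $\|e_\nu\|\le\Delta_j/2$.

Let $j\ge1$, and put $x=h_{j-1}\nu'$ and $y=h_j\nu$. Both points lie in $I$, and $\|y-x\|\le h_j$. We have $\omega_\nu(u)=(T_yf-T_xf)(y+h_ju)$, whose coefficient of $u^\gamma$ is
$$h_j^{|\gamma|}\,\partial^\gamma(f-T_xf)(y)/\gamma! .$$
By (5), $\|\omega_\nu\|\le h_j^s$. The same bound holds at the root, since $h_0\ge1$ and the derivatives of $f$ are bounded by $1$.

Since $h_j<2^{1-j}$, we have $h_j^s\le2^{p+s+1}\Delta_j$. Also $\Delta_{j-1}\le2^{s+1}\Delta_j$, and the norm of $S_b$ is bounded in terms of $d$ and $s$. Hence $\|\omega_\nu+S_be_{\nu'}\|/\Delta_j$ is at most a constant times $2^p$. ∎

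**Proof of Theorem 2.** By the definition of $\varepsilon_q$, there are continuous functions $\phi_c$, $c\in\mathcal A^q$, such that every member of $F$ is within $(1+\delta/2)\varepsilon_q$ of one of them. The map $(c,u)\mapsto\phi_c(u)$ is continuous on the compact set $\mathcal A^q\times I$. ReLU networks are uniformly dense in the continuous functions on a compact subset of Euclidean space [20], and their parameters can be perturbed to dyadic rationals. Choose such a network $\Phi$ within $\delta\varepsilon_q/2$ of this map. Let $\Lambda$ be a Lipschitz constant of $\Phi$.

The remainder $r_m$ is defined on the convex set $nI-m$, which contains $I$. By (5) and scaling, on this set
$$\|\nabla^jr_m(u)\|\le\|u\|^{s-j},\qquad\|\nabla^kr_m(u)-\nabla^kr_m(u')\|\le\|u-u'\|^{s-k}.$$
So the restriction of $r_m$ to $I$ belongs to $F$. Therefore $|r_m-\Phi(c_m,\cdot)|\le(1+\delta)\varepsilon_q$ on $I$.

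The same bounds give $|r_m(u)-r_m(u')|\le2^s\|u-u'\|^{\min(s,1)}$ when $\|u\|,\|u'\|\le2$. Choose a power of two $\theta\le1/4$ with
$$\Lambda\theta+2^s\theta^{\min(s,1)}\le\delta\varepsilon_q .$$
Let $u$ be as in the theorem. Comparing $u$ with its projection onto $I$ gives $|r_m(u)-\Phi(c_m,u)|\le(1+2\delta)\varepsilon_q$.

By Lemma 1, $f(x)=P_m(u)+e_m(u)+n^{-s}r_m(u)$. Since $\Delta_J\le2^{-p}n^{-s}$ and $\|u\|\le2$,
$$|e_m(u)|\le\binom{d+k}{k}2^{k-p}n^{-s}.$$
Let $p$ be the least positive integer for which the right side is at most $\delta\varepsilon_qn^{-s}$. By (1), $p\le C_2\log(2q/\delta)$. Adding the two errors gives (2). ∎

## Appendix C: Proofs for Quantized Networks

Fix $\delta$ and $q$, and take $\Phi$, $p$ and $\theta$ from Theorem 2. In this appendix, $O(\cdot)$ may depend on these and on $d,s,\mathcal A$. It does not depend on $n$, $W$, $w$, $L$ or $f$.

### A. Subroutines

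A signed number is kept as the difference of two registers. A register is preserved by $\xi_i\leftarrow\sigma(\xi_i)$. It is doubled by copying it and adding the two copies.

**(S1)** Any fixed ReLU network with dyadic parameters can be evaluated exactly with $O(1)$ registers and steps. This covers sums, maxima, minima and absolute values. It also covers the product of a bit $b$ with a bounded number, since $bt=\sigma(t-C(1-b))$ for $0\le t\le C$.

Each of the next four subroutines uses $O(1)$ registers and $O(\log n)$ steps.

**(S2)** *Multiplication by a dyadic constant with $O(\log n)$ digits.* Use Horner's rule and repeated halving. Applied to $1$, this also produces such constants.

**(S3)** *The product of two bounded numbers, to error $n^{-C}$ for any fixed $C$.* Let $\Gamma(t)=1-|2t-1|$. On $[0,1]$, the function $t-\sum_{i=1}^{R}4^{-i}\Gamma^{\circ i}(t)$ is within $4^{-R-1}$ of $t^2$ [15]. Evaluate the sum by Horner's rule while iterating $\Gamma$. Then use rescaling and $4tt'=|t+t'|^2-|t-t'|^2$.

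**(S4)** *The exact value of $\psi(t)=\operatorname{dist}(t,2\mathbb Z)$ for $|t|\le2^R$, where $R=O(\log n)$.* Replace $t$ by $|t|$. Then replace $t$ by $|t-2^i|$ for $i=R-1,\dots,1$, keeping $2^i$ in a register that is halved each time. These maps preserve $\psi$ and end in $[0,2]$, where $\psi(t)=1-|t-1|$.

**(S5)** *The exact value and parity of $\lfloor t\rfloor$, when $|t|\le n^{O(1)}$ and $\operatorname{dist}(t,\mathbb Z)\ge\eta$ for a power of two $\eta\ge n^{-O(1)}$.* On $[t-\eta,t+\eta]$, the function $\psi$ has slope $(-1)^{\lfloor t\rfloor}$. So the parity $b$ and the floor are
$$b=\frac12-\frac{\psi(t+\eta)-\psi(t-\eta)}{4\eta},\qquad\lfloor t\rfloor=t-|\psi(t)-b| .$$

We use (S5) in two further ways, for integers $0\le t\le n^{O(1)}$. Binary digit $i$ of $t$ is the parity of $\lfloor(t+\frac12)2^{-i}\rfloor$. For $W\le n^{O(1)}$, the quotient $\lfloor t/W\rfloor$ equals $\lfloor(t+\frac12)\lambda\rfloor$, where $\lambda$ is dyadic and $(t+\frac12)|\lambda-1/W|\le1/(4W)$ over the range of $t$. The argument of this floor is at distance at least $1/(4W)$ from $\mathbb Z$.

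### B. The Decoder

**Lemma 2** (Local Decoding). Let $f\in F$, let $n$ be even, and let $2\le W\le n^d$. There is a table program with output $g(x)+2$ such that
$$|g(x)-f(x)|\le(1+4\delta)\varepsilon_qn^{-s}\qquad(x\in I),$$
whatever the invalid reads return. It satisfies
$$Q=O(\log n),\qquad K_{\rm tot}\le(q+C_3p)\,n^d/W^2+O(\log n).$$
It can be scheduled in either of two ways:

(a) $v=O(\log n)$ and $D=O(\log n)$;

(b) $v=O(\log W)$ and $D=O(\log^2n)$.

*Proof.* Compute $y=nx$, and let $y'$ be $y$ with each coordinate clipped to $[\frac12,n-\frac12]$. For each *colour* $a\in\{0,1\}^d$ in turn, run the following four stages. Each colour has its own tables.

*Stage 1: locate the cell.* By (S4), compute exactly
$$\pi_a=\sum_{i=1}^d\sigma\big(\psi(y'_i-a_i-\tfrac12)-\tfrac12\big).$$
This is the $\ell_1$ distance from $y'$ to the union of the cubes $m+I$ with $m\in a+2\mathbb Z^d$. Call the colour *active* if $\pi_a\le\theta$.

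For an active colour, there is a unique such $m$ with $y'-m\in[-\theta,1+\theta]^d$. Because of the clipping, $m$ is a cell. The point $u=y-m$ also lies in $[-\theta,1+\theta]^d$. Indeed, if coordinate $i$ was clipped, then $m_i$ is $0$ or $n-1$ accordingly, and $u_i\in[0,1]$. We compute $m$ by (S5) from
$$m_i=a_i+2\big\lfloor(y'_i-a_i+\tfrac12)/2\big\rfloor .$$
The argument of this floor is at distance at least $1/8$ from $\mathbb Z$.

We analyze Stages 2–4 for an active colour. For an inactive colour, they produce some real number $g_a$ and leave $y$, $y'$, $\pi_a$ and the results of the other colours unchanged.

*Stage 2: decode the polynomial.* The ancestor of $m$ at level $j$ is specified by a string of $jd$ binary digits of $m$. The string grows by $d$ digits at each level. By Lemma 1, adding a fixed offset turns the entries of $z_\nu$ into nonnegative integers with at most $C_4p$ bits in total. Use one table for each level and each bit position, and store the bits as $\pm\frac12$.

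Let $2^R\le W<2^{R+1}$. The first $2R$ digits of the string, padded with zeros, give $i_0$ and $i_1$. The remaining digits give $\ell-1$. Once a new digit is available, the address is updated in $O(1)$ steps. A table of level $j$ needs at most $1+4\cdot2^{jd}/W^2$ pages. Over all colours, levels and bit positions, there are $O(\log n)$ reads and at most $C_3pn^d/W^2+O(\log n)$ pages.

At each level, apply line 4 of Algorithm 1. The matrices $S_b$ are fixed and dyadic, and $\|P_\nu\|\le2^k+1$ by Lemma 1. We keep $\Delta_j$ in a register. By (S1), selecting $S_b$, forming $\Delta_jz_\nu$ and updating $\Delta_j$ take $O(1)$ steps per level. This gives $P_m$ exactly.

*Stage 3: read the word $c_m$.* The integer
$$t=\sum_{i=1}^d(n/2)^{i-1}\,\frac{m_i-a_i}{2}$$
enumerates the $(n/2)^d$ cells of colour $a$. With two divisions by $W$, write $t=(\ell-1)W^2+i_0W+i_1$. Then extract the digits of $i_0$ and $i_1$. Read the $q$ symbols of $c_m$ from $q$ tables, each with $\lceil(n/2)^d/W^2\rceil$ pages. Every cell has exactly one colour, so all colours together use at most $qn^d/W^2+O(1)$ pages.

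*Stage 4: evaluate.* By (S1)–(S3), with a dyadic approximation of $n^{-s}$, compute a number $g_a$ within $\delta\varepsilon_qn^{-s}$ of $P_m(u)+n^{-s}\Phi(c_m,u)$. By Theorem 2,
$$|g_a-f(x)|\le\bar\varepsilon:=(1+4\delta)\varepsilon_qn^{-s}.$$

*Combining the colours.* Set
$$g=\max\Big\{-2,\ \max_a\big[\min(g_a,2)-4\pi_a/\theta\big]\Big\}.$$
An inactive colour contributes at most $-2$, and an active colour contributes at most $f(x)+\bar\varepsilon$. Since $f(x)\ge-1$, we get $g\le f(x)+\bar\varepsilon$.

For the other direction, choose a cell $m$ with $y\in m+I$. Then $y'\in m+I$ as well, so the colour $a$ of $m$ has $\pi_a=0$. Since $f(x)\le1$, we get $g\ge\min(g_a,2)\ge f(x)-\bar\varepsilon$. The output register holds $g+2\ge0$.

*Resources.* Apart from digit extraction, the program uses $O(\log W)$ registers and $O(\log n)$ steps. It needs $O(\log n)$ digits, each costing $O(1)$ registers and $O(\log n)$ steps. Extracting the digits of each stage in parallel gives (a). Extracting each digit when it is needed gives (b). ∎

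### C. Proof of Theorem 3

The lower bound holds because $|\mathcal N(w,L)|\le|\mathcal A|^N$. For the upper bound, let $\delta\in(0,\frac12)$ and put
$$\kappa_{\mathcal A}=\liminf_{q\to\infty}q^{s/d}\varepsilon_q .$$
By (1), $0<\kappa_{\mathcal A}<\infty$. Choose $q$ such that
$$q^{s/d}\varepsilon_q\le(1+\delta)\kappa_{\mathcal A},\qquad C_3C_2\log(2q/\delta)\le\delta q .$$
The first condition holds for infinitely many $q$, and the second for all large $q$. The second gives $C_3p\le\delta q$. We now take $C$ large in terms of all these choices.

Let $W=\lceil(1-\delta)w\rceil$. Let $n$ be the largest even integer with $qn^d\le(1-\delta)^5N$. For large $C$,
$$w^2\le N\le(1+\delta)Lw^2,\qquad qn^d\ge(1-\delta)^6N,\qquad 2\le W\le n^d .$$
Apply Lemma 2. The number of pages satisfies
$$K_{\rm tot}\le(1+\delta)^2(1-\delta)^3L+O(\log n)\le(1-\delta)L+O(\log n).$$

If $L\le w$, then $\log n=O(\log w)$, and we use schedule (a). If $L>w$, then $\log n=O(\log L)$, and we use schedule (b). In both cases,
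$$16v+136=O(\log w),\qquad K_{\rm tot}+2D+4Q+6\le(1-\delta)L+O(\log w+\log^2L).$$
For $w\ge C$ and $L\ge C\log w$, the first quantity is at most $w-W$ and the second is at most $L$. Theorem 1 therefore applies, and
$$
\begin{aligned}
E(w,L)&\le(1+4\delta)\,q^{s/d}\varepsilon_q\,(qn^d)^{-s/d}\\
&\le(1+4\delta)(1+\delta)(1-\delta)^{-6s/d}\,\kappa_{\mathcal A}N^{-s/d}.
\end{aligned}\tag{6}
$$
By the definition of the lower limit, $\kappa_{\mathcal A}N^{-s/d}\le(1+\delta)\varepsilon_N$ for all large $N$. The resulting factor in front of $\varepsilon_N$ tends to $1$ as $\delta\to0$. Renaming $\delta$ completes the proof. ∎

### D. Remaining Proofs

**Proof of Corollary 1.** Fix $\delta$ and a width $w\ge C$. As $L$ grows, $N$ runs through an arithmetic progression, along which $\varepsilon_N\le E(w,L)$ obeys (6). Since $\varepsilon_N$ is nonincreasing, the same bound holds for the upper limit of $N^{s/d}\varepsilon_N$ over all integers $N$. Letting $\delta\to0$ gives $N^{s/d}\varepsilon_N\to\kappa_{\mathcal A}$.

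Since $\rho$ is nonincreasing, the limit $\kappa$ exists and equals $\kappa_{\mathcal A}(\log|\mathcal A|)^{s/d}$. Inverting this relation gives $H_\varepsilon\sim(\kappa/\varepsilon)^{d/s}$. The formula for $E(w,L)$ follows from Theorem 3.

For the last claim, counting gives $N\log|\mathcal A|\ge H_\varepsilon$. The shapes $w=L$ give the matching upper bound, because the ratio of their consecutive parameter counts tends to $1$. ∎

**Proof of Corollary 2.** The upper bound holds because there are at most $2^N$ networks. For the lower bound, take the points $(t2^{-\lceil\log N\rceil},0,\dots,0)$ with integers $0\le t<\lceil(1-\delta)N\rceil$, and assign them any labels $\alpha_t=\pm\frac12$.

Use the subroutines with $n=N$ and page side $W=\lceil(1-\delta/8)w\rceil$. The program recovers $t$ by (S2) and forms an address as in Stage 3. It then reads $1+\alpha_t$ and outputs $2+\alpha_t$. For large $C$, its table has at most $(1-\delta/2)L$ pages. As in the proof of Theorem 3, it can be scheduled with $O(\log w)$ registers and $O(\log w+\log^2L)$ steps. Theorem 1 gives a network whose value at the $t$-th point is $\alpha_t$. ∎

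**Proof of Proposition 1.** (i) By induction over the layers, $g(0)\in2^{-b_0L}\mathbb Z$ for every $g\in\mathcal N(w,L)$. The constant function $2^{-b_0L-1}$ lies in $F$, which gives the first claim. The second follows from (1) and $N\ge w$.

(ii) Permuting the neurons of a hidden layer, together with their outgoing weights, does not change the function. Working from the first hidden layer to the last, we can arrange that in each layer the incoming parameters of neuron 1 are lexicographically at most those of neuron 2.

These $L-1$ conditions involve disjoint sets of parameters, and each holds for at most $3/4$ of the assignments. Hence $|\mathcal N(w,L)|\le(3/4)^{L-1}|\mathcal A|^N$. For fixed $w$, the count $N$ is at most a constant times $L-1$. So there is $c\in(0,1)$, independent of $L$, such that $E(w,L)\ge\varepsilon_{\lceil(1-c)N\rceil}$. By Corollary 1,
$$\liminf_{L\to\infty}E(w,L)/\varepsilon_N\ge(1-c)^{-s/d}>1 .\qquad∎$$
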